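# The price of a summable relaxation in the Method of Moving Asymptotes: lower and upper complexity bounds for nonsmooth convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The globally convergent Method of Moving Asymptotes (MMA) may be relaxed by allowing its merit function to increase by $\mu_k$ at iteration $k$, where $\{\mu_k\}$ is a summable forcing sequence. We study the cost of this safeguard on Lipschitz convex problems of unrestricted dimension. The models use one subgradient of each function per outer iteration, the asymptote distances stay between fixed positive bounds, and the curvature parameters are bounded away from zero. We prove a lower bound that holds for every way of choosing these parameters, and also for every line search along a negative subgradient. For $\mu_k=O(k^{-p})$ with $p>1$, accuracy $\varepsilon$ requires $\exp(\Omega(\varepsilon^{-2/5}))$ iterations in the worst case, whereas $O(\varepsilon^{-2})$ suffice without the safeguard. We also analyze a modified MMA. For a horizon of $N$ iterations and $\mu_k\equiv N^{-p}$, the two bounds determine the best worst-case error: it is $N^{-(1-p)+o(1)}$ for $1/2\le p\le1$, and $\Theta(1/\sqrt{\log N})$ for every $p>1$.

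**Keywords:** Method of Moving Asymptotes, forcing sequence, nonmonotone line search, nonsmooth convex optimization, complexity.

**AMS Classification:** 49M37, 65K05, 90C25, 90C60.

## 1 Introduction

This work asks how much ascent the Method of Moving Asymptotes (MMA) must be allowed in order to be efficient on nonsmooth convex data. The method addresses the problem

$$\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\ \ i=1,\dots,m,\qquad x\in X, \tag{1}$$

where $X\subset\mathbb R^n$ is a box. Nonsmooth responses, such as extreme eigenvalues and worst-case compliances, are common in its structural applications.

Svanberg introduced the MMA in 1987 [13]. In 2002 he obtained global convergence for smooth data by requiring conservative models, which makes the method monotone [14]. Gomes-Ruggiero, Sachine and Santos [5] relaxed this requirement with a summable forcing sequence, in the manner of Li and Fukushima [8]. They combined a sequence of order $k^{-1.1}$ with a spectral choice of the model curvature, and reported substantial savings on smooth problems.

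Their work suggests a general question. Given a summable allowance for ascent, can a good enough choice of the curvature recover the speed of an unsafeguarded method? The question remains meaningful for nonsmooth data, because a positive allowance makes every sufficiently short step acceptable, even at a kink.

For Lipschitz convex functions, the subgradient method reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, which is optimal [11]. It is not a descent method. Proximal bundle methods combine descent with polynomial complexity by aggregating subgradients [3, 6]; see [9] for a recent account of such constructions.

With a single subgradient per step, the results known to us concern particular rules. Exact line searches can stall [15]. So can Armijo–Wolfe searches [1], even along BFGS directions [16]. Asl and Overton [1] also show that long steps with little decrease succeed on their example. The nonmonotone search of [4] has the classical guarantees, with tolerances that are not summable. Lower bounds on what step sizes can achieve have been studied for smooth functions [10], where the gaps are polynomial. Exponential lower bounds are known for nonsmooth nonconvex functions [7].

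We answer the question negatively for nonsmooth convex problems of unrestricted dimension, under the parameter bounds (4) below.

- **Lower bound (Theorem 1).** If $\{\mu_k\}$ is nonincreasing and $\sum\mu_k^q<\infty$ for some $q<1$, the worst-case error after $N$ iterations is at least of order $(\log N)^{-5/2}$. This holds even if the parameters are chosen with complete knowledge of the function. As usual in nonsmooth complexity, the subgradient returned at a kink is chosen adversarially.
- **Upper bound (Theorem 2).** A modified MMA attains the error $O((\log N)^{-1/2})$ under any forcing sequence that is bounded below by an inverse power of $N$.
- **Sharpness (Corollary 1).** For $\mu_k\equiv N^{-p}$, the bounds match up to constants when $p>1$. When $1/2\le p\le1$, a constant step is optimal up to a factor $N^{o(1)}$.

The text is organized as follows. Section 2 recalls the MMA. Section 3 describes the class of methods and the modified algorithm. Sections 4 and 5 prove the lower and upper bounds, Section 6 compares them, and Section 7 concludes.

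## 2 The Method of Moving Asymptotes

The MMA works with an enlarged version of (1), which has artificial variables and constants $c_i\ge0$, $d_i>0$. Eliminating those variables [5, Proposition 1] gives

$$\underset{x\in X}{\text{minimize}}\quad\Phi(x)=f_0(x)+\sum_{i=1}^m h_i(f_i(x)),\qquad h_i(u)=c_iu^++\tfrac12d_i(u^+)^2, \tag{2}$$

where $u^+=\max\{0,u\}$. We assume that the $f_i$ are convex on a neighborhood of $X$, and write $\Phi^*$ for the optimal value of (2). The norm $\|\cdot\|$ is Euclidean.

Let $x^{(k)}\in X$ be the current point, and let $a_i\in\partial f_i(x^{(k)})$ be the subgradients supplied by an oracle. With $s=x-x^{(k)}$, the rational models of [14, 5] can be written as

$$g_i(x)=f_i(x^{(k)})+\sum_{j=1}^n\frac{\sigma_j^2a_{ij}s_j+\sigma_j|a_{ij}|s_j^2}{\sigma_j^2-s_j^2}+\rho_i\,\omega(x),\qquad \omega(x)=\frac12\sum_{j=1}^n\frac{s_j^2}{\sigma_j^2-s_j^2}. \tag{3}$$

Both $g_i-\rho_i\omega$ and $\omega$ are convex, and $\nabla g_i(x^{(k)})=a_i$. As in the analyses of [14, 5], the parameters satisfy

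$$0<\sigma_{\min}\le\sigma_j\le\sigma_{\max},\qquad\rho_i\ge\rho_{\min}>0. \tag{4}$$

The three bounds in (4) are fixed throughout. The *trial point* $\hat x$ is the unique solution of

$$\text{minimize}\quad g_0(x)+\sum_{i=1}^mh_i(g_i(x))\quad\text{subject to}\quad x\in X,\ \ |s_j|\le0.9\,\sigma_j,\ \ j=1,\dots,n. \tag{5}$$

Inner iterations change the parameters until a trial point is accepted as $x^{(k+1)}$.

## 3 Relaxed descent and a modification to the MMA

### 3.1 The relaxed descent condition

The relaxed conservative condition of [5] accepts $\hat x$ if

$$f_i(\hat x)\le g_i(\hat x)+\mu_k\max\{1,|g_i(\hat x)|\},\qquad i=0,\dots,m. \tag{6}$$

The optimal value of (5) is at most $\Phi(x^{(k)})$. Hence, when the model values are bounded, (6) implies the following inequality with $\mu_k$ multiplied by a constant:

$$\Phi(x^{(k+1)})\le\Phi(x^{(k)})+\mu_k. \tag{7}$$

We call (7) the *relaxed descent condition*, and we impose nothing else. A *relaxed MMA* may try any number of parameter choices satisfying (4), evaluate the functions at the trial points, and accept any trial point that satisfies (7). The lower bound counts only outer iterations.

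### 3.2 The step in the absence of general constraints

Let $\chi\ge1$. A *$\chi$-scaled step* from $x$ along a subgradient $a$ leads to a point $\hat x$ with

$$\hat x_j=x_j-\alpha_ja_j,\qquad 0<\alpha_j\le\chi\,\alpha_l\quad\text{for all }j,l.$$

The case $\chi=1$ is a subgradient step of arbitrary length.

**Proposition 1.** *Let $m=0$ and $\|a_0\|\le1$, and let $x^{(k)}$ be at distance at least $\sigma_{\max}$ from the boundary of $X$. Then every trial point is given by a $\chi$-scaled step, with $\chi=2(\sigma_{\max}/\sigma_{\min})^2(1+2\sigma_{\max}/\rho_{\min})$.*

**Proof:** Coordinates with $a_{0j}=0$ do not move. For the others, put $s_j=-\operatorname{sign}(a_{0j})\sigma_j\zeta$ and $b=1+\rho_0/(2\sigma_j|a_{0j}|)$. The $j$-th term of (3) is a positive multiple of $(b\zeta^2-\zeta)/(1-\zeta^2)$. It is minimized at
$$\zeta=\min\{0.9,\ b-\sqrt{b^2-1}\}\in[1/(2b),\,1/b].$$
Therefore $\sigma_{\min}^2/(2\sigma_{\max}+\rho_0)\le|s_j|/|a_{0j}|\le2\sigma_{\max}^2/\rho_0$. ■

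### 3.3 The modified MMA algorithm

Fix $\sigma\in[\sigma_{\min},\sigma_{\max}]$. Let $x(\alpha)$ be the trial point for $\sigma_j\equiv\sigma$, $\rho_0=\sigma^2/\alpha$ and $\rho_i=\rho_{\min}$ for $i\ge1$. Put $\Delta(\alpha)=\Phi(x(\alpha))-\Phi(x^{(k)})$.

**Algorithm 1: MMA with level-preserving inner iterations**

Given $x^{(1)}\in X$ and positive numbers $\mu_k$, for $k=1,2,\dots$:

**Step 1.** *Full step.* Set $\bar\alpha_k=\sigma^2k^{-2/3}/\rho_{\min}$. If $\Delta(\bar\alpha_k)\le\mu_k$, set $\alpha_k=\bar\alpha_k$ and go to Step 3.

**Step 2.** *Shortened step.* Bisect the interval $[0,\bar\alpha_k]$. A midpoint $\alpha$ replaces the right endpoint if $\Delta(\alpha)>\mu_k$, and the left endpoint if $\Delta(\alpha)<0$. Let $\alpha_k$ be the first midpoint with $0\le\Delta(\alpha)\le\mu_k$.

**Step 3.** *Update.* Set $x^{(k+1)}=x(\alpha_k)$.

A shortened step never decreases $\Phi$. Section 5 shows that this limits the number of very short steps.

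## 4 Theoretical analysis: the lower bound

For $0<q<1$, write $\|\mu\|_q=(\sum_{k=1}^N\mu_k^q)^{1/q}$.

**Theorem 1.** *Let $0<q<1$ and $\chi\ge1$. There is $c=c(q,\chi)>0$ with the following property. For every $N\ge2$ and $\mu_1\ge\dots\ge\mu_N>0$, there are a dimension $n$, a convex 1-Lipschitz function $f$ on $\mathbb R^n$ with a minimizer of norm one, and a subgradient oracle, such that every sequence of $\chi$-scaled steps with $x^{(1)}=0$ and*
$$f(x^{(k+1)})\le f(x^{(k)})+\mu_k,\qquad k=1,\dots,N,$$
*satisfies*

$$\min_{k\le N+1}f(x^{(k)})-\min f\ \ge\ c\,\min\left\{\frac1{(\log N)^{1/2}},\ \frac1{(\log N)^{5/2}\,\|\mu\|_q}\right\}. \tag{8}$$

*The oracle may depend on the preceding iterates. For a given deterministic rule that uses only the subgradients at the iterates and the values at the iterates and trial points, one can take $n=N+1$, with $f$ depending on the rule.*

We first build $f$ along with the iterates, and remove this dependence at the end. In this section, $C$ denotes constants that depend only on $q$ and $\chi$.

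### 4.1 The function and the oracle

Replace $\mu_k$ by $\max\{\mu_k,N^{-1/q}\|\mu\|_q\}$. This weakens the restriction on the steps and at most doubles $\|\mu\|_q^q$. We may thus assume that $\mu_N^q\ge\|\mu\|_q^q/(2N)$.

Since $q<1$, we can fix $\delta\in(0,1/8]$, depending only on $q$, such that

$$(a+b)^q\le(1-\delta)^2(a^q+b^q)\qquad\text{whenever }0<a\le b\le4a. \tag{9}$$

Define
$$K=2\chi,\quad D=2+\Big\lceil\tfrac1q\log_4(40N)\Big\rceil,\quad\kappa=\frac{\delta}{5KD},\quad\beta=\kappa\sqrt D,\quad\theta_k=\frac{\mu_k}\kappa,\quad\Theta=\sum_{k=1}^N\theta_k^q .$$
Then $5K\beta^2=\delta\kappa$, $\kappa\le\beta$ and $40K\beta\le1$. A number $\varepsilon\in(0,\beta]$ will be chosen later.

For $x=(x_0,x_1,\dots,x_N)$, let $v_j=(x_j-\theta_j)^+$ for $1\le j\le N$, and let $r=\|v\|$. The function is

$$f(x)=\varepsilon|x_0-1|+\tfrac12\max\{0,-x_1,\dots,-x_N\}+\beta r+\kappa\max_{0\le l\le N}\sum_{j\in I_l}v_j. \tag{10}$$

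Here $I_0=\emptyset$. For $l\ge1$, the set $I_l$ has at most $D+1$ elements, and consists of $l$ and a subset of one of $I_0,\dots,I_{l-1}$.

This function is convex, with Lipschitz constant at most $\frac12+4\beta\le1$. Its minimum value $0$ is attained at $(1,0,\dots,0)$. By induction on $l$, each $I_l\cap\{1,\dots,k\}$ lies in one of $I_0,\dots,I_k$. Consequently,

$$\text{on the subspace }\{x:\ x_j=0\text{ for }j>k\},\ f\text{ depends only on }I_0,\dots,I_k. \tag{11}$$

The four terms of (10) have separate roles. The first rewards progress. The second, classical since [11], makes each step open a new coordinate, which records the length of that step. The fourth charges for the new record, with a refund only for the records that the new set omits. The third gradually erases old records, so that they cannot be refunded indefinitely.

We will omit two records of comparable size at a time. This keeps the sets of logarithmic cardinality, as in the merging scheme of Bentley and Saxe [2].

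The construction maintains the property

$$(\mathrm H_k)\qquad x_j^{(k)}\ge0\ \ (1\le j<k),\qquad x_j^{(k)}=0\ \ (j\ge k),\qquad|I_l|\le D\ \ (l<k).$$

At iteration $k$, with $v$ and $r$ evaluated at $x^{(k)}$, proceed as follows.

1. Choose $l<k$ that maximizes $\sum_{j\in I_l}v_j$, and let $A=\{j\in I_l:v_j>0\}$.
2. Call $w_j=\max\{v_j,3\theta_k\}$ the *size* of $j$. If $|A|\ge2$ and the two smallest sizes in $A$ differ by a factor of at most $4$, let $P$ consist of two indices with those sizes. Otherwise let $P=\emptyset$.
3. Set $I_k=(A\setminus P)\cup\{k\}$.
4. Return the vector $a$ whose component $a_0$ is a subgradient of $\varepsilon|x_0-1|$, and whose other components are
$$(a_1,\dots,a_N)=-\tfrac12e_k+\beta\,v/r+\kappa\,\mathbf 1_A .$$

Here $e_k$ is a coordinate vector, $\mathbf 1_A$ is the indicator vector of $A$, and $v/r$ means $0$ if $r=0$. By $(\mathrm H_k)$ and (11), $a\in\partial f(x^{(k)})$.

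Let $t_k=x_k^{(k+1)}>0$. Since $a_k=-1/2$, all factors of the $\chi$-scaled step satisfy

$$t_k/K\le\alpha_j\le Kt_k. \tag{12}$$

Put $\gamma_k=\min\{\delta,\beta t_k/(Kr)\}$, with $\gamma_k=\delta$ if $r=0$. Primes denote values at $x^{(k+1)}$.

### 4.2 Bounding the total length of the steps

The first lemma describes a single step.

**Lemma 1.** *Assume $(\mathrm H_k)$ and $f(x^{(k+1)})\le f(x^{(k)})+\mu_k$. Then:*

*(a)* $(1-\delta)t_k\le\sum_{j\in P}v_j+2\theta_k$;

*(b)* $t_k^q\le(1-\delta)\sum_{j\in P}v_j^q+20\,\theta_k^q$;

*(c)* $v_j'\le(1-\gamma_k)v_j$ *for* $j<k$, *and* $v_k'\le t_k$;

*(d)* $x_j'\ge0$ *for* $1\le j\le k$, *and* $x_j'=0$ *for* $j>k$.

**Proof:** Write $t=t_k$. By (12), the coordinates $1,\dots,k-1$ move by a vector of norm at most $Kt(\beta+\kappa\sqrt D)=2K\beta t$.

(a) We bound the change of each term of (10) from below. The first changes by at least $-K\beta^2t$. The second vanishes at $x^{(k)}$, so it cannot decrease. The third changes by at least $-2K\beta^2t$. The fourth equals $\kappa\sum_{j\in A}v_j$ before the step. After the step, using the set $I_k$, it is at least
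$$\kappa\Big(\sum_{j\in A\setminus P}v_j-2K\beta t\sqrt D+t-\theta_k\Big).$$
Adding these estimates gives
$$\kappa\theta_k=\mu_k\ge\kappa\Big(t-\theta_k-\sum_{j\in P}v_j\Big)-5K\beta^2t.$$
This is (a), because $5K\beta^2=\delta\kappa$.

(b) If $P=\emptyset$, then (a) gives $t\le3\theta_k$. Otherwise let $P=\{i,j\}$ with $w_i\le w_j\le4w_i$. If $w_i=3\theta_k$, then $v_i+v_j\le15\theta_k$, and so $t\le20\theta_k$. If $w_i>3\theta_k$, then $v_i\le v_j\le4v_i$ and $t\le(v_i+v_j)/(1-\delta)+3\theta_k$. In this last case, (b) follows from (9) and the subadditivity of $u\mapsto u^q$.

(c) An old coordinate with $v_j=0$ does not move. One with $v_j>0$ decreases by at least $(t/K)\beta v_j/r$. Finally, $v'_k=(t-\theta_k)^+$.

(d) Only coordinates with $v_j>0$ need checking. For these, $x_j=v_j+\theta_j\ge v_j+\theta_k$. By (a), $t\le4r+4\theta_k$, so $tv_j/r\le4x_j$. If moreover $j\in A$, then $\sum_{i\in P}v_i\le5w_j\le15x_j$, and (a) gives $t\le34x_j$. Hence $x_j$ decreases by at most $K(4\beta+34\kappa)x_j\le x_j$. ■

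The next lemma closes the induction. It uses the potential
$$\Pi_k=\max_{l<k}\sum_{j\in I_l}v_j^q,\qquad\text{evaluated at }x^{(k)}.$$

**Lemma 2.** *For $k=1,\dots,N$, property $(\mathrm H_k)$ holds, and*

$$\Pi_{k+1}\le(1-q\gamma_k)\,\Pi_k+20\,\theta_k^q. \tag{13}$$

**Proof:** First, $(\mathrm H_k)$ implies (13). By Lemma 1(c), each $v_j^q$ with $j<k$ is multiplied by at most $(1-\gamma_k)^q\le1-q\gamma_k$. This deals with the sets $I_l$ for $l<k$. For $I_k$, we also use Lemma 1(b) and $1-\delta\le1-q\gamma_k$, which give
$$\sum_{j\in I_k}(v_j')^q\le(1-q\gamma_k)\sum_{j\in A}v_j^q+20\theta_k^q .$$

Let $M=4(20\Theta)^{1/q}$. Call a set $I$ *graded* if, for each $i<|I|$, its $i$-th largest size is at most $4^{-i}M$. Subsets of graded sets are graded. A graded set stays graded, because the size of an index never increases after the step that opens it.

Every size is at least $\theta_N$, and $M/\theta_N\le4(40N)^{1/q}$. It follows that a graded set has at most $D$ elements.

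We show by induction that $(\mathrm H_k)$ holds and that $I_0,\dots,I_{k-1}$ are graded at iteration $k$. This is clear for $k=1$. Assume it up to some $k<N$. By Lemma 1(d), we need only show that $I_k$ is graded at iteration $k+1$.

Since $\Pi_1=0$, (13) gives $\Pi_k\le20\Theta$. As $j\in I_j$, all sizes at iteration $k$ are at most $M/4$. Let $\ell=|A|$, and recall that $A$ is graded.

Suppose first that $P=\emptyset$. The new index has size at most $3\theta_k$, which does not exceed any size in $A$ at iteration $k$. If $\ell=0$ there is nothing to check. Otherwise it suffices to show that the smallest size in $A$ is at most $4^{-\ell}M$. For $\ell=1$ this was just shown. For $\ell\ge2$, the smallest size is less than a quarter of the second smallest, which is at most $4^{-(\ell-1)}M$.

Suppose now that $P\ne\emptyset$, and let $b\le4^{-(\ell-1)}M$ be the second smallest size in $A$. Then $3\theta_k\le b$. By Lemma 1(a), the new size is at most
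$$\tfrac87\big(2b+\tfrac23b\big)<4b\le4^{-(\ell-2)}M.$$
The set $I_k$ has $\ell-1$ elements. For $i\le\ell-2$, its $i$-th largest size is at most the larger of the new size and the $i$-th largest size in $A$. Both are at most $4^{-i}M$. ■

We can now sum the step lengths.

**Lemma 3.** $\ \sum_{k=1}^Nt_k\le C\,D^{5/2}\,\|\mu\|_q$.

**Proof:** Call step $k$ *long* if $Kt_k>\beta r$, and *short* otherwise.

Summing (13) gives $q\sum_k\gamma_k\Pi_k\le20\Theta$. By Lemma 1(b) and (13),
$$t_k^q\le\Pi_k+20\theta_k^q\le20\Theta.$$
A long step has $\gamma_k\ge\beta^2/K^2\ge1/(CD)$. Therefore $\sum_{\rm long}t_k^q\le CD\Theta$, and
$$\sum_{\rm long}t_k\le(20\Theta)^{(1-q)/q}\sum_{\rm long}t_k^q\le CD\,\Theta^{1/q}.$$

For a short step, $\gamma_k=\beta t_k/(Kr)$ and $t_k^2\le\gamma_kr^2$. By Lemma 1(c),
$$(r')^2\le\big((1-\gamma_k)^2+\gamma_k\big)r^2\le(1-\gamma_k/2)\,r^2.$$
Hence $r'\le r-\beta t_k/(4K)$. For a long step, $r'\le r+t_k$. Since $r$ starts at zero and is nonnegative,
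$$\sum_{\rm short}t_k\le\frac{4K}\beta\sum_{\rm long}t_k .$$
The result follows from $1/\beta\le C\sqrt D$ and $\Theta^{1/q}=\|\mu\|_q/\kappa\le CD\|\mu\|_q$. ■

**Proof of Theorem 1:** Let $T$ be the bound in Lemma 3. It does not depend on $\varepsilon$, so we may choose $\varepsilon=\min\{\beta,1/(2KT)\}$. By (12), every iterate has $x_0\le K\varepsilon T\le1/2$, and hence $f(x^{(k)})\ge\varepsilon/2$. Since $D\le C\log N$, this gives (8).

Consider a given deterministic rule. All trial points of the first $k$ iterations lie in the subspace in (11), and $I_k$ is fixed before any trial point of iteration $k$ is evaluated. The answers given during the construction therefore agree with the final function (10). This proves the assertion with $n=N+1$.

To obtain one function for all sequences, we provide a coordinate for each possible choice of $I_k$. Let $\mathcal I_0=\{\emptyset\}$. For $k=1,\dots,N$, introduce a coordinate $(k,B)$, with threshold $\theta_k$, for every set $B$ that has at most $D$ elements and lies in a member of $\mathcal I_{k-1}$. Form $\mathcal I_k$ by adding all the sets $B\cup\{(k,B)\}$ to $\mathcal I_{k-1}$. Define $f$ by (10), using $x_0$ and all these coordinates, with the last maximum taken over $\mathcal I_N$. The Lipschitz bound is unchanged, and $(1,0,\dots,0)$ is still a minimizer.

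At iteration $k$, the oracle uses the coordinate $(k,A\setminus P)$ in the role of coordinate $k$. Each nonempty member of $\mathcal I_N$ is either one of the selected sets $I_l$, or its newest coordinate is unused. By induction, its used coordinates lie in a selected set. Thus, on the subspace of used coordinates, $f$ coincides with the function analyzed above.

Setting the unused coordinates to zero never increases $f$. The vectors $a$, extended by zeros, are therefore subgradients of $f$, and Lemmas 1–3 apply to every admissible sequence. ■

The proof bounds $x_0$, so (8) also holds on the convex hull of the iterates. Averaging them does not help.

## 5 Theoretical analysis: the upper bound

We return to problem (2), with its box and its general constraints. Assume that, on $X$, the subgradients of all the $f_i$ have norm at most $G$, and that $f_i\le G$ for $i\ge1$. Assume also that (2) has a solution $x^*$ with $\|x^{(1)}-x^*\|\le R$.

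In this section, $c$ and $C$ denote positive constants that depend only on $G$, $R$, $m$, $c_i$, $d_i$, $\sigma$, $\rho_{\min}$ and the exponent $p$ below. They do not depend on $n$.

**Theorem 2.** *Let $p\ge1$ and $N\ge2$, and suppose that $\mu_k\ge N^{-p}$ for $k\le N$. Then each of the first $N$ iterations of Algorithm 1 solves at most $C\log N$ subproblems and satisfies (7), and*
$$\min_{k\le N}\Phi(x^{(k)})-\Phi^*\le\frac C{\sqrt{\log N}}.$$

We begin by showing that an MMA step is an approximate subgradient step for $\Phi$ on $X$. Note that $\Phi$ is $C$-Lipschitz on $X$.

**Lemma 4.** *Let $x=x^{(k)}$, $0<\alpha\le\sigma^2/\rho_{\min}$ and $z=(x-x(\alpha))/\alpha$. Then $\|z\|\le C$ and*

$$z^T(y-x)\le\Phi(y)-\Phi(x)+C\alpha\,(1+\|y-x\|)\qquad\text{for all }y\in X. \tag{14}$$

*Moreover, with $\Delta(0)=0$, the function $\Delta$ is $C$-Lipschitz on $[0,\sigma^2/\rho_{\min}]$.*

**Proof:** Let $\hat x=x(\alpha)$ and $s=\hat x-x$. The function $\Psi=g_0-\rho_0\omega+\sum_ih_i(g_i)$ is convex and independent of $\alpha$. The point $\hat x$ minimizes $\Psi+\sigma^2\omega/\alpha$ on the feasible set of (5). Also, $\Psi(x)=\Phi(x)$, and $\Psi$ has a subgradient of norm at most $C$ at $x$. Thus
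$$\frac{\|s\|^2}{2\alpha}\le\frac{\sigma^2\omega(\hat x)}\alpha\le\Psi(x)-\Psi(\hat x)\le C\|s\|,$$
which gives $\|z\|\le C$.

If $\|s\|>\sigma/2$, then $\alpha\ge c$, and (14) follows from the bound on $z$ and the Lipschitz continuity of $\Phi$.

Otherwise the move limits in (5) are inactive. By (3), the gradients at $\hat x$ of $g_0-\rho_0\omega,g_1,\dots,g_m$ differ from $a_0,\dots,a_m$ by at most $C\|s\|$. Also, $\|\sigma^2\nabla\omega(\hat x)-s\|\le C\|s\|^2$, and $|g_i(\hat x)-f_i(x)|\le C\|s\|$ for $i\ge1$. The optimality conditions of (5) therefore give
$$z=a_0+\sum_{i=1}^m\lambda_ia_i+\nu+e,\qquad\lambda_i\in\partial h_i(g_i(\hat x)),\qquad\|e\|\le C\alpha,$$
where $\nu$ is normal to $X$ at $\hat x$. Here $0\le\lambda_i\le C$, and hence $\|\nu\|\le C$. Now (14) follows from the three inequalities
$$a_i^T(y-x)\le f_i(y)-f_i(x),\qquad\nu^T(y-x)\le\nu^Ts\le C\alpha,$$
$$\lambda_i\big(f_i(y)-f_i(x)\big)\le h_i(f_i(y))-h_i(g_i(\hat x))+C\alpha\le h_i(f_i(y))-h_i(f_i(x))+C\alpha.$$

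Finally, let $\hat x'=x(\alpha')$, $u=\sigma^2\nabla\omega(\hat x)$ and $u'=\sigma^2\nabla\omega(\hat x')$. Monotonicity of subdifferentials gives $(u'/\alpha'-u/\alpha)^T(\hat x-\hat x')\ge0$. Since $\sigma^2\nabla^2\omega\succeq I$,
$$\|\hat x-\hat x'\|^2\le(u-u')^T(\hat x-\hat x')\le(\alpha/\alpha'-1)\,(u')^T(\hat x-\hat x').$$
The move limits give $\|u'\|\le C\|\hat x'-x\|\le C\alpha'$. Hence $\|\hat x-\hat x'\|\le C|\alpha-\alpha'|$. ■

Throughout Step 2, the values of $\Delta$ at the two endpoints differ by more than $\mu_k$. By Lemma 4, the interval always has length at least $\mu_k/C$. The bisection therefore ends after at most $C\log N$ trials, and

$$\alpha_k\ge\tau:=cN^{-p}\qquad\text{for every shortened step with }k\le N. \tag{15}$$

Write $x^{(k+1)}=x^{(k)}-\alpha_kz_k$ and $R_k=\|x^{(k)}-x^*\|$. By (14),
$$R_{k+1}^2\le R_k^2-2\alpha_k\big(\Phi(x^{(k)})-\Phi^*\big)+C\alpha_k^2(1+R_k^2).$$
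Since $\sum\alpha_k^2\le C$, we obtain

$$R_k\le C,\qquad\sum_k\alpha_k\big(\Phi(x^{(k)})-\Phi^*\big)\le C. \tag{16}$$

It remains to show that $\sum\alpha_k$ is large. Estimate (15) alone is useless for $p>1$, so we need a counting argument. Its recurrence is the one familiar from Sauer's lemma [12]. Define the *scale* of a number $u\ge1$ as $\lfloor\log_2u\rfloor$.

**Lemma 5.** *Let $H,J\ge0$ be integers. Let $Y\subset\mathbb R$ be a finite set with diameter less than $2^H$ and mutual distances at least $1$. Suppose that, for each $y\in Y$, the distances from $y$ to the smaller points of $Y$ have at most $J$ different scales. Then $|Y|\le(1+\vartheta)^H\vartheta^{-J}$ for every $\vartheta\in(0,1]$.*

**Proof:** If $H=0$ or $J=0$, then $|Y|\le1$. Otherwise, split $Y$ into the points below $\min Y+2^{H-1}$ and the rest. The first part satisfies the hypotheses with $(H-1,J)$. Each point of the second part is at a distance of scale $H-1$ from $\min Y$, and this scale does not occur within that part. So the second part satisfies the hypotheses with $(H-1,J-1)$. By induction,
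$$|Y|\le(1+\vartheta)^{H-1}(\vartheta^{-J}+\vartheta^{1-J})=(1+\vartheta)^H\vartheta^{-J}.\qquad■$$

**Proof of Theorem 2:** Let $\varepsilon=\min_{k\le N}\Phi(x^{(k)})-\Phi^*\le C$. We may assume that $\varepsilon\ge(\log N)^{-1/2}$, and that $N$ exceeds a suitable constant.

Put $T_k=\sum_{l<k}\alpha_l$ and $\Lambda=N^{-2/3}$. By (16), $T_{N+1}\le C/\varepsilon$. For $N/2\le k\le N$, all steps have $\alpha_k\le C\Lambda$, and full steps have $\alpha_k\ge c\Lambda$.

Cut this range of indices after each full step, and also wherever $\lfloor T_k/\Lambda\rfloor$ changes. This produces at most $C/(\varepsilon\Lambda)$ blocks. Within a block, $\Phi(x^{(k)})$ is nondecreasing. The numbers $T_k$ of a block lie in an interval of length $\Lambda$ and, by (15), are at least $\tau$ apart.

Fix a block, and let $u$ be its first iterate minus $x^*$. By (14) and (16), we have $\|u\|\le C$ and, for each $i$ in the block,

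$$z_i^Tu\ge\varepsilon-C\Lambda\ge\varepsilon/2. \tag{17}$$

Fix $k$ in the block. For each $l<k$ in the block, the vector
$$\bar z_l=\frac{x^{(l)}-x^{(k)}}{T_k-T_l}$$
is a convex combination of $z_l,\dots,z_{k-1}$.

Let $l\le l'\le i<k$. Since $\Phi(x^{(l)})\le\Phi(x^{(i)})$, inequality (14) gives $z_i^T(x^{(l)}-x^{(i)})\le C\alpha_i$. Both $\alpha_i$ and $\|x^{(i)}-x^{(k)}\|$ are at most $C(T_k-T_{l'})$. Hence $z_i^T(x^{(l)}-x^{(k)})\le C(T_k-T_{l'})$. Averaging over $i$, we get

$$\bar z_{l'}^T\bar z_l\le C\,\frac{T_k-T_{l'}}{T_k-T_l}. \tag{18}$$

Suppose that the numbers $(T_k-T_l)/\tau$ have $J$ different scales. Choose indices $l_1<\dots<l_J$, one for each scale. By (18), $\bar z_{l_i}^T\bar z_{l_j}\le C2^{-|i-j|}$, and so $\|\sum_i\bar z_{l_i}\|^2\le CJ$. By (17), however, $\|\sum_i\bar z_{l_i}\|\ge cJ\varepsilon$. Therefore $J\le C/\varepsilon^2$.

Apply Lemma 5 to the numbers $T_k/\tau$ of the block, with $H\le p\log_2N+C$ and $\vartheta=1/(10p)$. The block has at most $CN^{1/6}(10p)^{C/\varepsilon^2}$ elements. Summing over the blocks,
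$$\frac N2\le\frac C\varepsilon\,N^{2/3}N^{1/6}(10p)^{C/\varepsilon^2}.$$
Taking logarithms gives $\log N\le C/\varepsilon^2$. ■

## 6 Comparison of forcing sequences

Consider the problems of any dimension with $m=0$, a convex 1-Lipschitz objective, and a solution within distance $1$ of $x^{(1)}$. For a relaxed MMA, take the supremum of $\min_{k\le N}\Phi(x^{(k)})-\Phi^*$ over these problems and their subgradient oracles. Let $E_N$ be the infimum of this quantity over all relaxed MMAs with a given forcing sequence.

**Corollary 1.** *The following estimates hold as $N\to\infty$, with constants that depend only on $p$ and the bounds in (4).*

| Forcing sequence | Best worst-case error |
|---|---|
| $\mu_k\equiv N^{-p}$, $\ 1/2\le p\le1$ | $E_N=N^{-(1-p)+o(1)}$ |
| $\mu_k\equiv N^{-p}$, $\ p>1$ | $c(\log N)^{-1/2}\le E_N\le C(\log N)^{-1/2}$ |
| $\mu_k=k^{-p}$, $\ p>1$ | $c(\log N)^{-5/2}\le E_N\le C(\log N)^{-1/2}$ |

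**Proof:** For the lower bounds, take the function of Theorem 1 on the cube of half-width $1+(N+1)\sigma_{\max}$ centered at the origin. Proposition 1 then applies at every iteration.

In the first row, $\|\mu\|_q=N^{1/q-p}$, and $q$ can be taken arbitrarily close to $1$. In the other rows, fix $q\in(1/p,1)$. Then $\|\mu\|_q$ is a negative power of $N$ in the second row, and it is bounded in the third. In each case (8) gives the claim.

The upper bounds in the last two rows are Theorem 2. For the first row, take $x^{(k+1)}=x(\alpha)$ with the constant value $\alpha=cN^{-p}$. By Lemma 4, (7) holds if $c$ is small. Since $\sum_{k\le N}\alpha^2\le c^2$, estimate (16) remains valid, and it gives an error of at most $CN^{p-1}$. ■

The lower bound in the third row also covers the test (6) of [5], with $\mu_k=O(k^{-1.1})$ and any updating of the parameters that respects (4). On the functions (10) we have $f\ge0$, $f(x^{(1)})\le1$ and $|g_0(\hat x)|\le f(x^{(k)})+C$. Test (6) then gives
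$$f(x^{(k+1)})+C\le(1+\mu_k)\big(f(x^{(k)})+C\big).$$
The values are thus bounded independently of $N$, and (7) holds with a sequence of order $k^{-1.1}$.

## 7 Conclusions

On nonsmooth convex problems of unrestricted dimension, a forcing sequence of order $k^{-p}$ with $p>1$ allows the MMA to approach the optimal value at a dimension-free rate. In the worst case, however, that rate is only polylogarithmic in the number of iterations. No choice of curvatures and asymptotes within (4), and no line search along a negative subgradient, avoids this. A method with polynomial worst-case complexity must therefore allow more ascent or use other directions, as bundle methods do.

The rate is determined up to constants for $\mu_k\equiv N^{-p}$ with $p>1$. For $\mu_k=k^{-p}$ with $p>1$, we have only placed the power of the logarithm between $1/2$ and $5/2$. The hard functions are nonsmooth and high-dimensional, so the results do not conflict with the good behavior on smooth problems reported in [5].
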